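# The Length of a License: Tight Bounds on the Causal Knowledge Needed for Transportability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection diagram on $n$ variables takes about $n^2$ bits to write down, whereas the most familiar licenses to transport a causal effect name only a set of covariates. We ask how short a summary of the diagram can be. The summary is composed before the data are seen, and together with the data it must determine the effect of one treatment on one outcome whenever that effect is transportable.

For positive discrete distributions and at most $s$ selection variables, we find the worst-case length up to constant factors. It is $\Theta(sn\log(2n/s))$ bits when the source supplies observations and a trial of the treatment. When the source supplies every experiment, it is $\Theta(n)$ for $s=1$ and $\Theta(n\log n+sn\log(2\min\{s,n/s\}))$ for $s\ge2$. The lower bounds hold for binary variables and for the sign of the effect alone.

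With $s$ unrestricted, a summary shorter than $n^2/8-O(n)$ bits gives no better worst-case error than no summary at all. Quadratically many bits are still needed by an analyst who knows the selection variables, the ancestral relations and every d-separation, with or without intervention on the treatment.

**Key words and phrases:** Transportability, selection diagrams, external validity, lower bounds, Markov equivalence.

## 1. Introduction: Diagrams vs. Summaries

An experimental finding can be carried to a new population only with the help of knowledge that the data do not contain. Pearl and Bareinboim (2014), henceforth PB, made this point with three small examples in which different causal stories call for different transport formulas. They introduced selection diagrams to hold the required knowledge, and acknowledged that it is demanding and may be only partly available.

Their criteria suggest that little of the diagram is needed in the end. An analyst who uses their Corollary 1 has only to be told an $S$-admissible set, which takes $n$ bits. The recursive steps of their Theorem 3 consult only d-separations in the diagram and in its version with the treatment manipulated. These criteria are incomplete, and the complete algorithms take the entire diagram as input (Bareinboim and Pearl, 2012, 2013; Lee, Correa and Bareinboim, 2020). One may hope for a complete method that retains only a few sets of variables, a causal order, or the independence structure.

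We show that no such method exists, and we determine how much must be retained. An expert who knows the diagram sends a message to an analyst who holds the data. Transportability is promised, so the message need not certify anything. It has only to lead the analyst to the right answer. We prove three results about its length.

1. Theorem 1 gives matching upper and lower bounds for every number of selection variables, both with a single trial and with unlimited experiments in the source.
2. Theorem 2 shows that, below a threshold which reaches $n^2/8-O(n)$ bits, messages do not improve on the worst-case error of the assumption-free bounds of Manski (1990).
3. Theorem 3 constructs up to $2^{\Omega(n^2)}$ transportable diagrams that agree on all the d-separation tests just mentioned. Any two of them assign opposite signs to the effect on some common data set.

Earlier work on partial causal knowledge asks whether one formula serves a *given* collection of diagrams. Examples are rules for confounder selection (VanderWeele and Shpitser, 2011), identification and transport under Markov equivalence (Jaber, Zhang and Bareinboim, 2019; Teh, 2026), and the study of formulas shared by several diagrams (Yvernes et al., 2025; Tikka, 2026). Our question is how many formulas are needed to serve *all* transportable diagrams.

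The closest quantitative work is that of Emadi (2026). It measures the bits needed to describe a model's interventional answers given its observational law, and finds a gap of $\Theta(n^2)$, with $\Theta(n\log n)$ remaining under positivity and faithfulness. For the single yes-or-no question in our lower bounds, that measure is $O(1)$. The cost here has a different origin: one message must work for every data set that the diagram allows. Our quadratic bound holds under positivity and, with four-valued variables, under faithfulness.

Section 2 reviews the factorization on which transport rests. Section 3 gives three examples of diagrams that explain the same data but disagree on the effect. Section 4 defines the length of a license, states the main theorem and proves its upper bounds. Section 5 builds the lower bounds from the examples, and Section 6 concludes.

## 2. Preliminaries: Selection Diagrams and Their Factors

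### 2.1 Models and Data

Fix a set $V$ of $n$ variables, including a treatment $X$ and an outcome $Y$. A causal diagram $G$ on $V$ has arrows, which form no directed cycle, and bidirected edges, which we call *arcs*. A model for $G$ has an independent latent variable for each arc. Each member of $V$ is drawn from a kernel given its parents and the latent variables on its arcs. All ranges are finite, and a kernel may ignore some of its arguments.

A *selection diagram* $D=(G,\Delta)$ adds a selection variable pointing to each member of a set $\Delta\subseteq V$. A source model $M$ and a target model $M^*$ for $G$ *induce* $D$ if every variable outside $\Delta$ has the same kernel, and the same laws for its latent variables, in both. Stars denote target quantities. Throughout, pairs of models are *positive*: $P(v)>0$ and $P^*(v)>0$ for all $v$.

We consider two designs.

* In the **trial design**, the data are $P$, $P^*$ and $P(\cdot\mid do(x))$ for all $x$.
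* In the **full design**, the data are $P$, $P^*$ and all interventional distributions of the source.

As in Definition 5 of PB, we call $D$ *transportable* if the full data determine $P^*(y\mid do(x))$ among the pairs inducing $D$. Logarithms are to base 2.

### 2.2 Districts and Peeling

For $A\subseteq V$, let $G[A]$ be the induced subgraph. Its *districts* are its connected components under arcs. Every vertex counts as its own ancestor. Put
$$Q[A](v)=P(a\mid do(v\setminus a)).$$
This function is positive and depends only on $A$ and the parents of $A$. If $A\cap\Delta=\varnothing$, then $Q^*[A]=Q[A]$. We use two facts from Tian and Pearl (2002).

**(F1)** If $A\subseteq T$ contains all its ancestors in $G[T]$, then $Q[A]=\sum_{T\setminus A}Q[T]$.

**(F2)** If $R$ is a union of districts of $G[A]$, then $Q[A]=Q[R]\,Q[A\setminus R]$. Moreover, for any topological order of $G$,
$$Q[R]=\prod_{w\in R}\frac{Q[A_{\le w}]}{Q[A_{<w}]},$$
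where the factors for the initial segments of $A$ are obtained from $Q[A]$ by (F1).

To apply these rules one needs only the sets involved and a topological order.

Let $H$ be the set of ancestors of $Y$ in $G[V\setminus\{X\}]$. Then
$$P^*(y\mid do(x))=\sum_{H\setminus\{Y\}}\ \prod_{\Gamma}Q^*[\Gamma],\tag{2.1}$$
where $\Gamma$ ranges over the districts of $G[H]$. Call such a district *shifted* if it meets $\Delta$.

**Definition 1 (Peeling).** Given a district $\Gamma$ of $G[H]$, put $T_0=V$. In round $i\ge1$, let $A_i$ be the set of ancestors of $\Gamma$ in $G[T_{i-1}]$, and let $T_i$ be the district of $G[A_i]$ containing $\Gamma$. We say that $\Gamma$ is *peelable* if $T_q=\Gamma$ for some $q$.

The next lemma is the criterion of Bareinboim and Pearl (2012), in the form that we need.

**Lemma 1.** *A selection diagram is transportable if and only if every shifted district is peelable. In that case the trial data suffice.*

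*Proof.* For an unshifted district, $Q^*[\Gamma]=Q[\Gamma]$, which (F1) and (F2) give from the trial distribution $Q[V\setminus\{X\}]$. For a peelable district, they give $Q^*[A_1],Q^*[T_1],\ldots,Q^*[\Gamma]$ in turn from $Q^*[V]=P^*$. Equation (2.1) proves sufficiency.

For necessity among positive models we use a theorem of Kivva et al. (2022), combined with the completeness of peeling (Huang and Valtorta, 2006). It states that factors $\{Q[A]:A\in\mathcal A\}$ determine $P(y\mid do(x))$ among positive models for $G$ only if each district of $G[H]$ lies in some $A\in\mathcal A$ and is peelable starting from $T_0=A$.

Let $\mathcal A$ consist of $V$ and all subsets of $V\setminus\Delta$. If some shifted district is not peelable, we obtain two positive models that agree on these factors and disagree on the effect. Take them as targets. Form their sources by making the variables in $\Delta$ independent and uniform. Each source factor $Q[A]$ is then a constant times $Q^*[A\setminus\Delta]$, so the two pairs have the same full data. ∎

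## 3. Same Data, Opposite Effects: Motivating Examples

In this section all variables take the values $\pm1$, and all latent variables are independent fair signs. We write $Z\sim\mu$ when the kernel of $Z$ has mean $\mu$, so that $Z\sim0$ is a fair coin. Products of signs are the usual device for hiding a dependence (Shpitser and Pearl, 2006).

The quantity of interest is
$$\tau=P^*(Y=1\mid do(X=1))-P^*(Y=1\mid do(X=-1)).$$
If $Y\sim Xg$, where $g$ is a function of the parents of $Y$, then $\tau$ is the average of $E^*[g\mid do(x)]$ over $x=\pm1$.

**Example 1 (Which parent?).** Take the edges
$$X\to C,\qquad X\leftrightarrow B,\qquad B\leftrightarrow C,\qquad X\leftrightarrow Z,$$
with latent variables $U_B,U,U_Z$ on the three arcs, in that order. Add arrows from $X,B,Z$ to $Y$, and let $\Delta=\{Z\}$. One version of the diagram has $B\to Z$, and the other has $C\to Z$.

In both versions and both populations, set
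$$X=U_BU_Z,\qquad B=U_BU,\qquad C=XU.$$
Then $X,B,C$ are independent fair signs. In the source let $Z\sim0$. In the target let $Z\sim\theta B$ in the first version and $Z\sim\theta CU_Z$ in the second, where $0<\theta<1$.

Without intervention, $CU_Z=B$. Hence, for any common kernel of $Y$, the two versions have the same source model and the same $P^*$. Under $do(x)$, however, $U_Z$ is independent of $(B,C)$. So $E^*[BZ\mid do(x)]$ equals $\theta$ in the first version and $0$ in the second. Two choices for $Y$ will be useful, and both give positive pairs.

* With $Y\sim\theta XBZ$, the effects are $\tau=\theta^2$ and $\tau=0$.
* With $\theta=1/2$ and $Y\sim X(4BZ-1)/10$, they are $\tau=1/10$ and $\tau=-1/10$.

**Example 2 (Cause or confounder?).** Take the edges
$$W\to X\to C\to Z\to Y,\qquad X\to Y,\qquad W\leftrightarrow C,\qquad X\leftrightarrow B,\qquad X\leftrightarrow Z,$$
with latent variables $U_W,U_B,U_Z$ on the three arcs. One version adds $B\to C$. The other adds $B\leftrightarrow C$, with latent variable $U$. Both targets have
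$$W=U_W,\qquad X=WU_BU_Z,\qquad Y\sim X(8Z-1)/10,$$
and their other kernels are as follows.

| Version | $B$ | $C$ | $Z$ |
|---|---|---|---|
| $B\to C$ | $B=U_B$ | $C\sim XBU_W/2$ | $Z\sim CU_Z/2$ |
| $B\leftrightarrow C$ | $B\sim(U+U_B)/2$ | $C=XUU_W$ | $Z\sim(1+3CU_Z)/4$ |

Each source is obtained from its target by turning the variables in $\Delta$ into fair coins. The Appendix verifies that the pairs are positive, and that the two versions have

* the same trial data when $\Delta=\{Z\}$;
* the same full data when $\Delta=\{W,Z\}$.

Under $do(x)$, $U_Z$ is independent of $C$. So $E^*[Z\mid do(x)]$ is $0$ in the first version and $1/4$ in the second, which gives $\tau=-1/10$ and $\tau=1/10$.

**Example 3 (Which comes first?).** Take the edges
$$X\to C,\qquad Z\to C,\qquad W\to B,\qquad X\leftrightarrow Z,\qquad Z\leftrightarrow B,\qquad W\leftrightarrow C,$$
with latent variables $U_X,U_B,U_W$ on the three arcs. Add arrows from all five variables to $Y$, and let $\Delta=\{W,Z\}$. Write $\pi=XZWBC$. Both targets have
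$$X=U_X,\qquad Z=U_XU_B,\qquad W=U_W,\qquad Y\sim X(4\pi-1)/10.$$
The first version has $B\to C$, with $B\sim0$ and $C\sim XZBU_W/2$. The second has $C\to B$, with $C\sim0$ and $B\sim WCU_B/2$.

Without intervention, $U_W=W$ and $U_B=XZ$, so both targets give the five variables the law $(1+\pi/2)/32$. In the sources, turn $W$ and $Z$ into fair coins. Each latent variable then enters at most one kernel, and averaging over it makes that kernel a fair coin. The full data therefore agree.

In the first version $E^*[\pi\mid do(x)]=1/2$. In the second it is $xE[ZU_B]/2=0$. The effects are $1/10$ and $-1/10$.

In each example, one bit of knowledge decides the sign of the effect. Our task is to pack many such bits into one diagram while keeping the diagram transportable however the bits are set.

## 4. Formalizing the Length of a License

### 4.1 Schemes and Conflicts

Let $\mathcal D(n,s)$ be the set of transportable selection diagrams on $V$ with $|\Delta|\le s$.

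**Definition 2 (Scheme).** A *$k$-bit scheme* consists of an encoder $e:\mathcal D(n,s)\to\{0,1\}^k$ and a decoder, which receives $e(D)$ and the data of a pair inducing $D$. The scheme is *exact* if the decoder always returns $P^*(y\mid do(x))$. It is *sign-correct* if the decoder returns the sign of $\tau$ whenever all variables are binary and $|\tau|\ge1/10$. We write $K_{\rm trial}(n,s)$ and $K_{\rm full}(n,s)$ for the least length of an exact scheme in the two designs.

The encoder and decoder are arbitrary functions, and the decoder knows its distributions without sampling error. The essential restriction, taken from PB, is that the license is derived from the diagram before the data are seen. Thus $K$ is, after rounding up, the logarithm of the least number of transport functionals that together serve $\mathcal D(n,s)$.

**Definition 3 (Conflict).** Two diagrams *conflict* in a design if they are induced by positive binary pairs that have identical data, with $\tau\ge1/10$ in one and $\tau\le-1/10$ in the other.

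A sign-correct scheme must give different messages to conflicting diagrams. So a pairwise conflicting family $\mathcal F\subseteq\mathcal D(n,s)$ forces $k\ge\log|\mathcal F|$.

Conflicts persist when variables, edges or selection variables are added. It suffices to make the new variables independent fair coins and to ignore the new edges.

**Theorem 1.** *For $n\ge16$ and $1\le s\le n$, with absolute implied constants,*
$$K_{\rm trial}(n,s)=\Theta\Big(sn\log\frac{2n}{s}\Big),$$
$$K_{\rm full}(n,s)=\begin{cases}\Theta(n),&s=1,\\[2pt]\Theta\big(n\log n+sn\log(2\min\{s,n/s\})\big),&s\ge2.\end{cases}$$
*The lower bounds hold for all sign-correct schemes.*

We prove the upper bounds now, and the lower bounds in Section 5.

### 4.2 Two Ways to Shorten a Diagram

**Lemma 2.** $K_{\rm trial}(n,s)\le2sn\log(\mathrm en/s)+O(n\log n)$.

*Proof.* Send $\Delta$, $H$, the partition of $H$ into districts, and a topological order of $G$. This takes $O(n\log n)$ bits. By the proof of Lemma 1, it remains to convey the peeling sequence
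$$V=T_0\supseteq A_1\supseteq T_1\supseteq\cdots\supseteq A_q\supseteq T_q=\Gamma$$
of each shifted district. There are at most $s$ such districts, and we select fewer than $2n$ edges for each.

First choose a spanning tree of arcs on $T_q$, and extend it successively to spanning trees on $T_{q-1},\ldots,T_1$. Next put $A_{q+1}=\Gamma$. For each $w\in A_i\setminus A_{i+1}$, choose the first arrow of a shortest directed path in $G[A_i]$ from $w$ to $A_{i+1}$. The chosen arcs inside $T_i$ connect $T_i$. The chosen arrows inside $A_i$ lead from every vertex of $A_i$ to $\Gamma$.

Let $G'$ consist of the edges chosen for all the shifted districts. Peeling $\Gamma$ in $G'$ produces the same sets as in $G$, by induction on the rounds. Each set is no larger because $G'\subseteq G$, and no smaller because of the edges chosen for $\Gamma$.

So it suffices to send $G'$. It has at most $2sn$ edges out of at most $2n^2$ possible ones, and there are at most $(\mathrm en/s)^{2sn}$ such sets of edges. ∎

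By Lemma 1, further source experiments make no new diagram transportable. They can nevertheless shorten the message.

**Lemma 3.** $K_{\rm full}(n,s)\le n+sn\lceil\log4s\rceil+n\lceil\log n\rceil$. *The last term can be omitted when $s=1$.*

*Proof.* Fix a shifted district $\Gamma$, and put $N_i=T_{i-1}\setminus A_i$ and $R_i=A_i\setminus T_i$. By (F1) and (F2),
$$Q^*[T_i]=\frac1{Q^*[R_i]}\sum_{N_i}Q^*[T_{i-1}].\tag{4.1}$$
Call round $i$ *quiet* if $R_i\cap\Delta=\varnothing$. Suppose that rounds $a+1,\ldots,b$ are quiet, and let $N$ and $R$ be the unions of their sets $N_i$ and $R_i$. We claim that
$$Q^*[T_b]=\sum_N\frac{Q^*[T_a]}{Q[R]}.\tag{4.2}$$

For $j\le i$ we have $R_i\subseteq A_j$, and no vertex of $N_j$ is a parent of a vertex of $A_j$. Hence $Q^*[R_i]$ does not depend on $N_j$, and every division in the iteration of (4.1) can be moved inside the sums. Also, no arc joins $R_i$ to $T_i$, which contains all the later sets $R_j$. So the product of the divisors is $Q^*[R]=Q[R]$, and (4.2) follows.

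The full data contain $Q[R]$. A run of quiet rounds can therefore be executed from $N$ and $R$ alone.

The sets $R_i$ are disjoint from each other and from $\Gamma$, so at most $s-1$ rounds are not quiet. Divide the rounds into at most $2s-1$ blocks. Odd blocks are runs of quiet rounds, possibly empty, and even blocks are single rounds that are not quiet.

Label each vertex outside $\Gamma$ with the block that removes it and with its type, $N$ or $R$. Use one further label for the vertices of $\Gamma$. There are at most $4s$ labels, so this takes $n\lceil\log4s\rceil$ bits for each shifted district. The decoder executes odd blocks by (4.2), and even blocks by (F1) and (F2). Only even blocks need a topological order, and there are none when $s=1$.

Finally, send the union $H_0$ of the unshifted districts, using $n$ bits. Their product in (2.1) is $Q[H_0]$, which is part of the data. ∎

The function $s\log(2n/s)$ is concave on $[1,n]$ and is at least $\log2n$ at both ends. So Lemma 2 gives the upper bound on $K_{\rm trial}$ in Theorem 1. Lemma 3 and the inequality $K_{\rm full}\le K_{\rm trial}$ give the upper bounds on $K_{\rm full}$.

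## 5. Limits on Short Licenses: Three Families of Diagrams

Any of the $n$ variables that a construction does not use are left isolated.

### 5.1 Short Messages Do Not Reduce the Worst-Case Error

For binary $X$ and $Y$, every model satisfies
$$P^*(Y=X)-1\le\tau\le P^*(Y=X)$$
(Manski, 1990). The midpoint of this interval estimates $\tau$ to within $1/2$, and it uses neither a message nor the source.

**Theorem 2.** *Let $1\le m\le\min\{s,n-4\}$ and $r=\lfloor(n-m-2)/2\rfloor$. There are $2^{rm}$ diagrams in $\mathcal D(n,s)$ and $rm$ positive binary data sets in the full design, each compatible with all of these diagrams, such that the following statements hold.*

1. *Any two of the diagrams conflict on one of the data sets.*
2. *Choose a diagram and a data set independently and uniformly. If a $k$-bit scheme gets the sign of $\tau$ wrong with probability $\varepsilon$, then $k\ge(1-h(\varepsilon))\,rm$, where $h$ is the binary entropy.*
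3. *Any scheme with fewer than $rm$ bits estimates $\tau$ with supremum error at least $1/2$ over the positive binary pairs inducing these diagrams.*

*Statements 2 and 3 remain true if the decoder is given the entire source model.*

*Proof.* Use the variables $X$, $Y$, $B_i$, $C_i$ and $Z_j$, for $i\le r$ and $j\le m$, with $\Delta=\{Z_1,\ldots,Z_m\}$. Include the edges
$$X\to C_i,\qquad X\leftrightarrow B_i,\qquad B_i\leftrightarrow C_i,\qquad X\leftrightarrow Z_j,$$
and arrows from all the other variables just listed to $Y$. For a matrix $a\in\{0,1\}^{r\times m}$, obtain $D_a$ by adding
$$B_i\to Z_j\ \text{ if }a_{ij}=1,\qquad C_i\to Z_j\ \text{ if }a_{ij}=0.$$

The shifted districts are the singletons $\{Z_j\}$. In the peeling of $\{Z_j\}$, the set $A_1$ contains exactly one member of each pair $\{B_i,C_i\}$. Hence every $C_i$ in $A_1$ has no arc in $G[A_1]$ and lies outside $T_1$. So $X$ has no child in $T_1$, which gives $X\notin A_2$ and $T_2=\{Z_j\}$. By Lemma 1, every $D_a$ is transportable.

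For each $(i,j)$, place Example 1 on $X,B_i,C_i,Z_j,Y$, and make all other variables fair coins. Neither the source model nor $P^*$ depends on $a$. With the second kernel for $Y$, the effect is $\tau=(2a_{ij}-1)/10$. These are the $rm$ data sets, and statement 1 follows.

Statement 2 is the standard entropy argument for random access codes (see Ambainis et al., 2002). On data set $(i,j)$, the decoder guesses $a_{ij}$ from the message, with some error probability $\varepsilon_{ij}$. Write $\operatorname{Ent}$ for Shannon entropy. Fano's inequality and the concavity of $h$ give
$$k\ge rm-\operatorname{Ent}\big(a\mid e(D_a)\big)\ge rm-\sum_{i,j}h(\varepsilon_{ij})\ge(1-h(\varepsilon))\,rm.$$

For statement 3, two different matrices must share a message. At an entry where they differ, use the first kernel for $Y$. The decoder receives the same input for two pairs whose effects are $\theta^2$ and $0$, so it errs by at least $\theta^2/2$ on one of them. Let $\theta\to1$. ∎

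For $s\ge n/2$, the choice $m=\lfloor n/2\rfloor$ gives $rm=n^2/8-O(n)$. On the other hand, a topological order and two bits for each pair of variables describe $G$ completely. The optimal worst-case error thus stays at $1/2$ up to about $n^2/8$ bits, and it is zero by $n^2+O(n\log n)$ bits.

**Remark (One data set).** Add a root $J$ with arrows to all other variables, and run the $(i,j)$ example when $J=(i,j)$. Peeling removes $J$ in the first round, so the diagrams remain transportable. Give the values of $J$ probabilities proportional to distinct powers of 2. A single positive data set is then compatible with all $2^{rm}$ diagrams, and each diagram licenses a different value of $\tau$.

**Remark (Ordinary identification).** Replace each arc $B_i\leftrightarrow C_i$ by $B_i\leftrightarrow W_i\leftrightarrow C_i$, where the new variable $W_i$ has $X$ as its only child. The districts of $G[H]$ are now singletons, and all are peelable. For $C_i$ we have $T_1=\{C_i,W_i\}$ and $A_2=\{C_i\}$. For $Z_j$ the first round again removes every $C_i$. The cases of $B_i$ and $Y$ are immediate.

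In Example 1, let $U'$ and $U$ lie on the arcs $B\leftrightarrow W$ and $W\leftrightarrow C$, and set
$$W=UU',\qquad X=WU_BU_Z,\qquad B=U_BU',\qquad C=XU.$$
These are independent fair signs with $CU_Z=B$, so the proof goes through with $n\ge3r+m+2$. Hence $n^2/12-O(n)$ bits are needed even for effects identifiable from $P^*$ alone. This supports the view, expressed in Section 6 of PB, that transport and observational causal inference need comparable knowledge: in the worst case both need $\Theta(n^2)$ bits.

### 5.2 Separation Tests Cannot Supply the Knowledge

Example 1 stores one bit for each pair $(i,j)$. To store more, we make peeling run for many rounds and record the round at which each variable must be summed out. The same construction hides this information from the d-separation tests of PB.

As usual, $D_{\overline X}$ is $D$ without the edges pointing into $X$, and $D_{\underline X}$ is $D$ without the arrows leaving $X$. Call two selection diagrams *test-equivalent* if they have the same set $\Delta$, the same ancestral relations, and the same d-separations in each of $D$, $D_{\overline X}$ and $D_{\underline X}$. Separations involving selection variables are included.

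**Theorem 3.** *Let $n\ge16$ and $1\le s\le n$. Then $\mathcal D(n,s)$ contains a family $\mathcal F$ of test-equivalent diagrams that conflict pairwise in the trial design, with*
$$\log|\mathcal F|\ge\frac{sn}{240}\log\frac{2n}s.$$
*For $s\ge2$ it also contains such a family for the full design, with*
$$\log|\mathcal F|\ge\frac{sn}{240}\log\big(2\min\{s,n/s\}\big).$$

*Proof.* **Construction.** For positive integers $r,m,L$, use the variables
$$X,\ Y,\ O,\ B_0,\qquad B_i,\ Z_j,\ W_t,\ C_{jt}\qquad(1\le i\le r,\ 1\le j\le m,\ 1\le t\le L).$$
There are $r+4+m+L+mL$ of them. The base diagram $D^0$ has the edges
$$W_t\to X\to C_{jt}\to Z_j\to Y,\qquad X\to Y,$$
$$W_t\leftrightarrow C_{jt},\qquad X\leftrightarrow B_i,\qquad X\leftrightarrow Z_j,$$
together with
$$B_i\to O\to C_{jt},\qquad B_0\to O,\qquad B_i\leftrightarrow B_0\leftrightarrow C_{jt}.\tag{5.1}$$
In the trial design, $\Delta$ consists of the $Z_j$. In the full design it also contains the $W_t$.

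For $p\in\{0,\ldots,L\}^{r\times m}$, obtain $D_p$ from $D^0$ by adding
$$B_i\to C_{jt}\ \text{ if }t\le p_{ij},\qquad B_i\leftrightarrow C_{jt}\ \text{ if }t>p_{ij}.\tag{5.2}$$

**Transportability.** The $W_t$ lie outside $H$, so the shifted districts are the singletons $\{Z_j\}$. Fix $j$ and put
$$F_t=\{Z_j,X\}\cup\{C_{ju},W_u:u\ge t\}\cup\{B_i:i\ge1,\ p_{ij}\ge t\}.$$
We show that the peeling of $\{Z_j\}$ has $A_{t+1}\subseteq F_t$ for $t=1,\ldots,L+1$.

The first round removes $Y$ and the variables $Z_{j'}$ and $C_{j't}$ with $j'\ne j$, since they are not ancestors of $Z_j$. It also removes $O$, which has no arcs. After this, $B_0$ and the $B_i$ with $p_{ij}=0$ have no children. So $A_2\subseteq F_1$.

Now suppose that $A_{t+1}\subseteq F_t$ with $t\le L$. In $G[F_t]$ the pair $\{C_{jt},W_t\}$ is a district, so $T_{t+1}$ omits it. Any remaining $B_i$ with $p_{ij}=t$ then has no children. So $A_{t+2}\subseteq F_{t+1}$.

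Finally, $F_{L+1}=\{Z_j,X\}$, and $X$ is not a parent of $Z_j$. Thus $A_{L+2}=\{Z_j\}$, and Lemma 1 applies.

**Conflict.** Suppose that $p_{ij}<p'_{ij}$, and take $t=p'_{ij}$. Then $D_p$ has the arc $B_i\leftrightarrow C_{jt}$, while $D_{p'}$ has the arrow $B_i\to C_{jt}$. On $W_t,X,B_i,C_{jt},Z_j,Y$ they contain the two versions of Example 2, so they conflict.

**Test equivalence.** The edges (5.1) provide inducing paths, in the sense of Verma and Pearl (1990), between the ends of every edge in (5.2). The Appendix shows that each $D_p$ is therefore test-equivalent to $D^0$.

**Counting.** For the trial design take
$$m=\min\{s,\lfloor n/6\rfloor\},\qquad L=\lfloor n/(6m)\rfloor,\qquad\lambda=n/s.$$
For the full design take
$$m=\min\{\lfloor s/2\rfloor,\lfloor n/6\rfloor\},\qquad L=\min\{\lfloor s/2\rfloor,\lfloor n/(6m)\rfloor\},\qquad\lambda=\min\{s,n/s\}.$$
In both cases $|\Delta|\le s$, $m\ge s/12$, $L\ge1$ and $L+1\ge\lambda/6$. Since $m+L+mL\le3mL\le n/2$, we can take $r\ge n/2-4\ge n/4$. Also $2\lambda\le12(L+1)\le(L+1)^5$. Therefore
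$$\log|\mathcal F|=rm\log(L+1)\ge\frac n4\cdot\frac s{12}\cdot\frac{\log2\lambda}5.\qquad∎$$

**Corollary 1.** *Suppose that the decoder is told, at no cost, the set $\Delta$, all ancestral relations, and all d-separations in $D$, $D_{\overline X}$ and $D_{\underline X}$. A sign-correct scheme still needs $\Omega(sn\log(2n/s))$ bits in the trial design. With $s$ unrestricted, it needs $\Omega(n^2)$ bits in either design.*

This follows because the free information is the same throughout each family. That information settles $S$-admissibility, the back-door criterion, and the separation conditions in both recursive steps of PB's Theorem 3. Hence no elaboration of these tests can supply a correct formula for every transportable diagram. In the trial design, knowing the outcomes of all of them shortens the license by at most a constant factor.

**Remark (Faithfulness).** The conflicts in Theorem 3 do not depend on accidental independences. By Meek (1995), a generic positive binary model for the causal diagram of $D^0$ is faithful to it, and is faithful to the manipulated diagram when $X$ is randomized. Give every variable a second coordinate, generated independently by one such model in both populations.

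The data of two conflicting pairs still agree, and the effects on the first coordinates are unchanged. Any conditional independence in the product also holds for the second coordinates, so it is a d-separation shared by the whole family. The lower bounds for exact schemes therefore persist, with four-valued variables, when $P$, $P^*$ and the trial are required to be faithful.

### 5.3 Two Selection Variables Can Hide a Causal Order

**Lemma 4.** *For $n\ge6$ and $r=\lfloor(n-4)/2\rfloor$, the class $\mathcal D(n,2)$ contains $(r!)^2$ diagrams that conflict pairwise in the full design.*

*Proof.* Use the variables $X,Y,W,Z,B_1,\ldots,B_r,C_1,\ldots,C_r$, with $\Delta=\{W,Z\}$. Include the edges
$$X\to C_t,\qquad Z\to C_t,\qquad W\to B_i,\qquad X\leftrightarrow Z,\qquad Z\leftrightarrow B_i,\qquad W\leftrightarrow C_t,$$
and arrows from all the other variables just listed to $Y$. List the $B_i$ and the $C_t$ alternately, beginning with some $B_i$. Join each $B_i$ and each $C_t$ by an arrow from the earlier to the later.

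The shifted districts are $\{W,C_1,\ldots,C_r\}$ and $\{Z,B_1,\ldots,B_r\}$. The first is already a district of $G$. For the second, the only other vertex that $T_1$ can contain is $X$, which has no child there. So both are peelable.

There are $(r!)^2$ alternating lists. Each is determined by its arrows, since the position of a variable is determined by how many variables of the other kind precede it. Two different lists therefore order some pair $B_i,C_t$ differently. Their diagrams contain the two versions of Example 3, and so they conflict. ∎

*Proof of the lower bounds in Theorem 1.* Theorem 3 gives the bound for the trial design. For the full design with $s=1$, Theorem 2 with $m=1$ gives $\lfloor(n-3)/2\rfloor$ bits. For $s\ge2$, Lemma 4 gives $2\log r!=\Omega(n\log n)$ bits, and Theorem 3 gives $\Omega(sn\log(2\min\{s,n/s\}))$ bits. The larger of these two bounds is at least half their sum. ∎

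## 6. Conclusions

Up to a constant factor, the selection diagram is as short as any general license to transport can be. When few mechanisms differ between the populations it can be compressed, and Lemmas 2 and 3 do so optimally, again up to a constant factor. Criteria that retain only a bounded number of sets and orderings cannot be complete for large $n$, and neither can criteria that rely only on the separation tests of Corollary 1.

Theorem 1 also measures how far experiments can replace knowledge. With one selection variable, unlimited experiments in the source shorten the license by a factor of $\Theta(\log n)$. With two, they save only a constant factor. For general $s\ge2$ the factor is $\Theta(\min\{s,\log n/\log s\})$.

The costly knowledge concerns the causal structure that the populations share. Once $G$ is known and transportability is promised, the analyst need not be told $\Delta$ at all. By Lemma 1, it is enough to take every peelable factor from the target and every other factor from the source. The selection variables decide whether transport is possible, and $G$ alone supplies a formula when it is.

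Our bounds are worst-case statements about one treatment, one outcome and unconditional effects, for messages composed without sight of the data. Sparse diagrams have short descriptions, and an expert who can inspect the data faces a different problem. We have not determined the leading constant for unrestricted $s$, where our bounds are $n^2/8-O(n)$ and $n^2+O(n\log n)$.

## Appendix

**The data in Example 2.** Write $\sigma=wxc$.

In the version with $B\to C$, the variables $W,X,B$ are independent fair signs, and $U_Z=WXB$. Hence
$$P^*(w,x,b,c,z)=\frac1{32}\Big(1+\frac{b\sigma}2\Big)\Big(1+\frac{zb\sigma}2\Big)=\frac1{32}\Big(1+\frac{b\sigma}2+\frac z4+\frac{zb\sigma}2\Big).\tag{A.1}$$

In the version with $B\leftrightarrow C$, the variables $W,X,C,U_B$ are independent fair signs, with $U=WXC$ and $U_Z=WXU_B$. Given these four, $B$ and $Z$ are independent, with means $(\sigma+U_B)/2$ and $(1+3\sigma U_B)/4$. Averaging over $U_B$ gives
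$$E^*[B\mid w,x,c]=\frac\sigma2,\qquad E^*[Z\mid w,x,c]=\frac14,\qquad E^*[BZ\mid w,x,c]=\frac{\sigma+3\sigma}8=\frac\sigma2.$$
These moments yield (A.1) again. That law is positive, and $Y$ has the same positive kernel in both versions.

Suppose that $\Delta=\{Z\}$. In both sources $Z$ is an independent coin, and $(W,X,B,C)$ has the law $(1+b\sigma/2)/16$. Under $do(x)$, the first version has $W,B$ independent and fair, with $E[C\mid w,b]=wxb/2$. The second has $W,C$ independent and fair, with $E[B\mid w,c]=\sigma/2$. Both give $(W,B,C)$ the law $(1+b\sigma/2)/8$. So the sources are positive and the trial data agree.

Suppose that $\Delta=\{W,Z\}$. In both sources $U_W$ enters only the kernel of $C$, and $U_Z$ enters only the kernel of $X$. Averaging over them turns both kernels into fair coins. The remaining latent variables then enter only the kernel of $B$, which also averages to a fair coin. Under any intervention, the unmanipulated variables among $W,X,B,C,Z$ are therefore independent fair coins. So the sources are positive and the full data agree.

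**Test equivalence in Theorem 3.** Each arrow $B_i\to C_{jt}$ in (5.2) runs parallel to the path $B_i\to O\to C_{jt}$. Hence $D_p$ and $D^0$ have the same ancestral relations.

We use the standard form of d-separation for walks. Two vertices outside a set $\Omega$ are d-connected given $\Omega$ if and only if they are joined by a walk on which every collider is an ancestor of $\Omega$ and every noncollider lies outside $\Omega$. Call such a walk *open*.

An open walk in $D^0$ is open in $D_p$. Conversely, take an open walk in $D_p$, and replace each use of an edge (5.2) as follows.

| Edge | Condition | Replacement |
|---|---|---|
| $B_i\to C_{jt}$ | $O\notin\Omega$ | $B_i\to O\to C_{jt}$ |
| $B_i\to C_{jt}$ | $O\in\Omega$ | $B_i\to O\leftarrow B_i\leftrightarrow B_0\leftrightarrow C_{jt}$ |
| $B_i\leftrightarrow C_{jt}$ | $B_0\in\Omega$ or $O\in\Omega$ | $B_i\leftrightarrow B_0\leftrightarrow C_{jt}$ |
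| $B_i\leftrightarrow C_{jt}$ | $B_0,O\notin\Omega$ | $B_i\leftrightarrow B_0\to O\to C_{jt}$ |

Each replacement lies in $D^0$ and preserves the edge marks at both ends. Its interior vertices satisfy the conditions for an open walk. To check this, note that $B_0$ is a parent of $O$, and that in the second row $B_i\notin\Omega$ because $B_i$ emits an arrow on the original walk. We thus obtain an open walk in $D^0$.

None of the edges used here touches $X$. The same argument therefore applies after the edges into $X$, or the arrows out of $X$, are deleted. ∎
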